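\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\DL}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\A}{\mathcal A}\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}\newcommand{\J}{\mathcal J}
\newcommand{\Lc}{\mathcal L}\newcommand{\Oc}{\mathcal O}
\newcommand{\Q}{\mathcal Q}\newcommand{\R}{\mathcal R}
\newcommand{\T}{\mathcal T}\newcommand{\U}{\mathcal U}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\up}{{\uparrow}}

\title{Fitting Ontologies to ABox and Query Examples:\\
The Decidability Frontier between \DL{ALC} and \DL{SHIQ}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given positive and negative examples that each consist of an ABox and a Boolean query, ontology fitting asks for an ontology, possibly with auxiliary symbols, under which the query is entailed in every positive example and in no negative one. For conjunctive queries and their unions, the problem is known to be decidable for \DL{ALC} and \DL{ALCI}. We settle its decidability for all sixteen description logics obtained from \DL{ALC} by adding transitive roles, role inclusions, inverse roles, and qualified number restrictions. It is undecidable for \DL{SHI} and \DL{SHIQ}, and decidable in elementary time for the other fourteen. Undecidability extends to every constant-free fragment of first-order logic that contains \DL{SHI}. Without the unique name assumption, and for ontologies that do not mention the individuals of the examples, we extend the classification to \DL{SHOIQ} and obtain undecidability for the logics underlying OWL Lite, OWL DL, and OWL~2 DL.
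\end{abstract}

\section{Introduction}

It is often easier to say which answers a system should give than to write down the knowledge that produces them. Fitting problems turn this observation into a task: construct a formal object from examples of its intended behavior. Funk, Grosser, and Lutz~\cite{FGL} introduced such a problem for ontology-mediated querying. An example is a pair $(\A,q)$ of an ABox and a Boolean query, and an ontology $\Oc$ fits if $\A\cup\Oc\models q$ holds for the positive examples and fails for the negative ones. For conjunctive queries (CQs) and their unions (UCQs), they proved that the existence of a fitting \DL{ALC}- or \DL{ALCI}-ontology is \textsc{2ExpTime}-complete. They also expressed the expectation that their results carry over to many common extensions of these description logics (DLs).

The extensions that matter most are those that lead to OWL: transitive roles, role inclusions, and number restrictions. In this article we determine for which combinations of these features, with or without inverse roles, fitting remains decidable.

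There is reason for optimism, since UCQ entailment is decidable in \DL{SHIQ}~\cite{GLHS} and so one can check whether a given ontology fits. Nevertheless, we show that fitting is undecidable already for \DL{SHI}, which has neither counting nor nominals. Moving to a more expressive language does not help. No algorithm distinguishes examples that have a fitting \DL{SHI}-ontology from examples that no constant-free first-order sentence fits.

We also identify the cause. A fitting ontology may place auxiliary transitive roles below the roles of the examples; we call these \emph{helpers}. A single query atom then tests whether two distant elements share one of arbitrarily many helpers. We prove that fitting becomes decidable for all sixteen logics once a bound on the number of helpers is given. The proof characterizes fitting by finite templates, and reduces their existence to query entailment over finite models. Logics without transitivity or without role inclusions have no helpers. For logics without inverse roles, we show that helpers can be reused along paths, so that exponentially many suffice. Thus fitting is decidable exactly when one of the three features of \DL{SHI} is missing. Twelve of the fourteen decidable cases are new. Our upper bounds are elementary, but we do not claim that they are tight.

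Like~\cite{FGL}, we work under the standard names assumption. Section~\ref{sec:owl} drops it, as OWL does, and adds nominals. The longer proofs are in the appendix.

\paragraph{Related Work.}
Beyond \DL{ALC} and \DL{ALCI}, the paper~\cite{FGL} treats \DL{ALCQ} for examples without queries. Grosser and Lutz~\cite{GL} prove decidability and tight bounds for \DL{EL} and \DL{ELI}; their characterization for \DL{ELI} also relies on finite interpretations. Fitting ontologies to interpretations is studied in~\cite{HJLR}, characterizing them by interpretations in~\cite{FHL}, and fitting concepts under a given ontology in~\cite{JLPW}.

We borrow several ideas. Turning a finite structure into an ontology with one concept name per element goes back to~\cite{LW} and is used for fitting in~\cite{FGL}. Lemma~\ref{lem:small} is a semantic version of the forest rewritings of~\cite{GLHS}. Encoding the word problem by inclusions between paths is known from path constraints~\cite{BFW}; what is new here is that an \DL{SHI}-ontology can enforce such inclusions whenever they come from a finite monoid. Finite entailment with transitive roles was shown to be decidable for several DLs in~\cite{GIM,DK}, and we use the result of~\cite{DK}. It is undecidable for \DL{SHOIF}~\cite{Rud}.

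\section{Preliminaries}

\subsection*{Description Logic}

A \emph{role} is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. \DL{SHIQ}-concepts follow the grammar
\[ C,D ::= \top \mid A \mid \neg C \mid C\sqcap D \mid \exists r.C \mid (\le n\ r.C), \]
with the usual abbreviations. An \emph{ontology} $\Oc$ is a finite set of concept inclusions (CIs) $C\sqsubseteq D$, role inclusions (RIs) $r\sqsubseteq s$, and statements $\mn{trans}(t)$ for role names $t$. An \emph{RBox} is an ontology without CIs. Let $\sqsubseteq^*_\Oc$ be the least preorder that contains $(r,s)$ and $(r^-,s^-)$ for every RI $r\sqsubseteq s$ in $\Oc$. The roles $t$ and $t^-$ are \emph{transitive} if $\mn{trans}(t)\in\Oc$. A role $r$ is \emph{simple} if there is no transitive $t\sqsubseteq^*_\Oc r$. Number restrictions may only use simple roles.

A \emph{standard DL} is obtained from \DL{ALC} by admitting any subset of the following features: transitivity (\DL{S}), RIs (\DL{H}), inverse roles (\DL{I}), and number restrictions (\DL{Q}). For a standard DL $\Lc$, an \emph{$\Lc$-role} is any role if $\Lc$ has inverse roles, and a role name otherwise.

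An \emph{ABox} $\A$ is a finite non-empty set of assertions $A(a)$ and $r(a,b)$, with $A$ a concept name and $r$ a role name. Its set of individuals is $\mn{ind}(\A)$. We write $r^-(a,b)$ for $r(b,a)$. The semantics is as in~\cite{BHLS}. Except in Section~\ref{sec:owl}, every individual denotes itself.

\subsection*{Queries}

A \emph{CQ} is an existentially closed conjunction of atoms $A(x)$ and $r(x,y)$, whose arguments are variables or individuals. It is \emph{rooted} if every variable is connected to an individual. A \emph{UCQ} is a disjunction of CQs. We write $\A\cup\Oc\models q$ if $q$ holds in all models of $\A$ and $\Oc$. We use the following result.

\begin{theorem}[Danielski and Kiero\'nski \cite{DK}]\label{thm:dk}
Given an \DL{SHI}-ontology $\Oc$, an ABox $\A$, and a UCQ $q$ without individuals, it is decidable in \textsc{2ExpTime} whether $q$ fails in some finite model of $\A$ and $\Oc$.
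\end{theorem}

Standard names make no difference here, as disjoint fresh concept names keep individuals apart.

\subsection*{ABox Examples and the Fitting Problem}

An \emph{example} is a pair $(\A,q)$ in which all individuals of $q$ occur in $\A$. A \emph{collection} $E=(E^+,E^-)$ consists of two finite sets of examples, and $\|E\|$ is its length as a word. An ontology $\Oc$ \emph{fits} $E$ if $\A\cup\Oc\models q$ for all $(\A,q)\in E^+$ and for no $(\A,q)\in E^-$. It may use symbols that do not occur in $E$. The problem \emph{$(\Lc,\Q)$-ontology fitting} asks whether a collection with queries from $\Q$ has a fitting $\Lc$-ontology. We may assume that different examples share no individuals, and that $E^-\neq\emptyset$, since otherwise $\{\top\sqsubseteq\bot\}$ fits.

Throughout, $\Sigma$ is the set of concept and role names in $E$. A \emph{$\Sigma$-role} is a role name from $\Sigma$ or its inverse. A \emph{helper} of $\Oc$ is a transitive role name $t\notin\Sigma$ such that $t\sqsubseteq^*_\Oc r$ for some $\Sigma$-role $r$. Our main result is the following.

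\begin{theorem}\label{thm:main}
Let $\Lc$ be a standard DL and $\Q\in\{\mathrm{CQ},\mathrm{UCQ}\}$. Then $(\Lc,\Q)$-ontology fitting is undecidable if $\Lc\in\{\DL{SHI},\DL{SHIQ}\}$, and decidable in elementary time otherwise.
\end{theorem}

\section{Undecidability}\label{sec:undec}

An instance of the word problem consists of a finite alphabet $\Theta$, a finite set $S$ of equations between words in $\Theta^+$, and words $u,v\in\Theta^+$. It is \emph{derivable} if $u$ can be rewritten into $v$ by applying equations from $S$ to factors, in either direction. It is \emph{finitely refutable} if some homomorphism from $\Theta^*$ to a finite monoid satisfies $S$ and separates $u$ from $v$.

\begin{theorem}[Gurevich \cite{Gur}; see also \cite{GurLew}]\label{thm:gur}
The derivable instances and the finitely refutable instances are recursively inseparable.
\end{theorem}

The theorem is usually stated for semigroups; adjoining an identity gives this form. We transfer it to fitting.

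\begin{theorem}\label{thm:undec}
The collections that have a fitting \DL{SHI}-ontology are recursively inseparable from those that are fit by no constant-free first-order sentence with equality. This holds already for rooted CQs, three role names, and a single negative example.
\end{theorem}

The examples use role names $s,p,r$, and the letters $X\in\Theta$ as concept names. An \emph{$X$-step} from $x$ to $x'$ is described by
\[ s(x,x')\wedge\exists y\,\exists z\,\big(p(x,y)\wedge X(y)\wedge r(y,z)\wedge p(x',z)\big). \]
For $w=X_1\cdots X_n$, a \emph{$w$-path} is a sequence $x_0,\dots,x_n$ with an $X_j$-step from $x_{j-1}$ to $x_j$ for every $j$. Let $q_w(a,b)$ be the rooted CQ which says that there is a $w$-path from $a$ to $b$. Let $\A_w$ consist of the assertions
\[ s(a_{j-1},a_j),\quad p(a_{j-1},y_j),\quad X_j(y_j),\quad r(y_j,z_j),\quad p(a_j,z_j)\qquad(1\le j\le n). \]
The only negative example is $(\A_u,q_v(a_0,a_{|u|}))$. For every equation $w=w'$ or $w'=w$ in $S$, we take the positive example $(\A_w,q_{w'}(a_0,a_{|w|}))$, together with all examples obtained from it by identifying individuals. This defines $E$.

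\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Call an interpretation \emph{closed} if, for every equation $w=w'$ in $S$, the same pairs of elements are joined by $w$-paths and by $w'$-paths.

Suppose that the instance is derivable and that a constant-free sentence $\varphi$ fits $E$. A $w$-path in a model of $\varphi$ is an injective image of a quotient of $\A_w$. After renaming elements, the positive example for this quotient applies. Hence every model of $\varphi$ is closed. A closed model of $\A_u$ has a $v$-path from $a_0$ to $a_{|u|}$, by induction on the derivation. So $\varphi$ does not fit the negative example, a contradiction.

Now suppose that the instance is refuted in a finite monoid $M$. For $c\in M$ and $w\in\Theta^*$, write $cw$ for the product of $c$ with the image of $w$. Let $\Oc$ contain the following, for all $c,c'\in M$ and $X\in\Theta$:
\begin{gather*}
\mn{trans}(s),\quad s\sqsubseteq s^-,\quad \mn{trans}(t_c),\quad s\sqsubseteq t_c,\quad t_c\sqsubseteq r,\\
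o_c\sqsubseteq p,\quad o_c\sqsubseteq t_c^-,\quad i_c\sqsubseteq p,\quad i_c\sqsubseteq t_c,\\
\exists s.\top\sqsubseteq\textstyle\bigsqcup_{c\in M}V_c,\qquad
V_c\sqsubseteq\exists s.V_{c'}\sqcap\exists o_{cX}.X\sqcap\exists i_c.\top,\\
V_c\sqsubseteq\forall p.(\neg X\sqcup\forall r.\forall p^-.V_{cX}).
\end{gather*}
In every model of $\Oc$, and for every $x\in V_c$, the following holds:
\begin{itemize}
\item[$(*)$] there is an $X$-step from $x$ to $x'$ iff $s(x,x')$ and $x'\in V_{cX}$.
\end{itemize}
The direction from left to right is the last CI. For the converse, take an $o_{cX}$-successor $y\in X$ of $x$ and an $i_{cX}$-successor $z$ of $x'$. The pairs $(y,x)$, $(x,x')$, and $(x',z)$ are in $t_{cX}$. Hence so is $(y,z)$, and $r(y,z)$ follows.

Consider a $w$-path from $x$ to $x'$, where $w$ and $w'$ are the two sides of an equation. Choose $c$ with $x\in V_c$. Then $s(x,x')$ and $x'\in V_{cw}=V_{cw'}$. For every proper non-empty prefix $w''$ of $w'$, choose an $s$-successor of $x$ in $V_{cw''}$. As $s$ is symmetric and transitive, $(*)$ shows that these elements form a $w'$-path from $x$ to $x'$. So all models of $\Oc$ are closed, and $\Oc$ fits the positive examples.

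For the negative example, let $u=X_1\cdots X_n$ and $B=\{a_0,\dots,a_n\}\uplus M$. Put $f(a_j)=1X_1\cdots X_j$, and $f(c)=c$ for $c\in M$. The domain of $\I$ consists of $B$ and of new elements $y_{b,X}$ and $z_b$ for $b\in B$ and $X\in\Theta$. We identify $y_j$ with $y_{a_{j-1},X_j}$ and $z_j$ with $z_{a_j}$. Set
\begin{gather*}
V_c^\I=f^{-1}(c),\qquad X^\I=\{y_{b,X}\mid b\in B\},\qquad s^\I=B\times B,\\
o_c^\I=\{(b,y_{b,X})\mid f(b)X=c\},\qquad i_c^\I=\{(b,z_b)\mid f(b)=c\},\\
t_c^\I=\big(B\cup\{y_{b,X}\mid f(b)X=c\}\big)\times\big(B\cup\{z_b\mid f(b)=c\}\big),\\
p^\I=\textstyle\bigcup_c(o_c^\I\cup i_c^\I),\qquad r^\I=\bigcup_c t_c^\I.
\end{gather*}
Each $t_c^\I$ is a Cartesian product and thus transitive. The only $r$-successors of $y_{b,X}$ that have a $p$-predecessor are the $z_{b'}$ with $f(b')=f(b)X$. This gives the last CI, and the other axioms are immediate. So $\I$ is a finite model of $\Oc$ and $\A_u$. By $(*)$, every $v$-path from $a_0$ ends in $V_{1v}^\I$, whereas $f(a_n)=1u\ne 1v$. Hence $\Oc$ fits $E$, and Theorem~\ref{thm:gur} completes the proof.
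\end{proof}

It follows that $(\Lc,\mathrm{CQ})$- and $(\Lc,\mathrm{UCQ})$-ontology fitting are undecidable for every constant-free fragment $\Lc$ of first-order logic that contains \DL{SHI}.

\section{Bounded Numbers of Helpers}\label{sec:bounded}

The ontology above has one helper for each monoid element. We now show that the unbounded supply of helpers is the only source of undecidability.

\begin{theorem}\label{thm:bounded}
Let $\Lc$ be a standard DL. Given a collection $E$ of UCQ examples and $m\ge0$, it is decidable in elementary time whether $E$ has a fitting $\Lc$-ontology with at most $m$ helpers.
\end{theorem}

Two effects that are absent from \DL{ALCI} shape the proof. The first is that an ontology can add roles to the edges of an ABox, depending on their context.

\begin{example}
Take the positive example $(\{A(a),r(a,b)\},s(a,b))$ and the negative examples $(\{r(c,d)\},s(c,d))$ and $(\{A(e),r(e,f)\},B(e))$. They are fit by the \DL{ALCHQ}-ontology
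$\{A\sqsubseteq\exists p.\top\sqcap(\le1\ r.\top),\ p\sqsubseteq r,\ p\sqsubseteq s\}$.
\end{example}

The second is that, with transitivity, an infinite model that satisfies the positive examples as rules no longer guarantees a fitting ontology. We return to this in Example~\ref{ex:finite}. Fix $\Lc$ and $E$.

\subsection{Frames and Patterns}

Let $\Gamma$ be a finite set of role names that includes those in $\Sigma$, and let $\R$ be an $\Lc$-RBox over $\Gamma$. An \emph{$\R$-label} is a set $\rho$ of $\Lc$-roles over $\Gamma$ that is upward closed under $\sqsubseteq^*_\R$. If $\Lc$ has no RIs, we also require $|\rho|\le1$. Put $\up r=\{s\mid r\sqsubseteq^*_\R s\}$ and $\rho^-=\{r^-\mid r\in\rho\}$.

A label is \emph{transitive} if it is a union of sets $\up t$ with $t$ transitive. This includes the empty label, which will handle queries that are not rooted. A role is \emph{counted} if it is simple and $\Lc$ has number restrictions. A label is \emph{counted} if it contains a counted role. Transitive labels are never counted, and $\up r$ is counted iff $r$ is.

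An \emph{$\R$-frame} $\F$ interprets concept names as sets and labels as binary relations, such that
\begin{itemize}
\item[(F1)] $\sigma\subseteq\rho$ implies $\rho^\F\subseteq\sigma^\F$;
\item[(F2)] $\rho^\F$ is transitive if $\rho$ is transitive;
\item[(F3)] if $\Lc$ has inverse roles, then $(\rho^-)^\F$ is the converse of $\rho^\F$.
\end{itemize}
Setting $r^\F=(\up r)^\F$ turns a frame into a model of $\R$. Conversely, a model $\I$ of $\R$ is a frame with $\rho^\I=\bigcap_{r\in\rho}r^\I$, where $\emptyset^\I$ is the universal relation. Homomorphisms of frames preserve labels and the concept names in $\Sigma$.

A \emph{graph} has nodes that carry concept names, and edges $(x,\rho,y)$ with $\rho$ a label. If $\Lc$ has inverse roles, each edge always comes with its \emph{reverse} $(y,\rho^-,x)$. We view a graph $\G$ as the least frame that contains its edges. Thus $(x,y)\in\sigma^\G$ iff
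\begin{itemize}
\item there is an edge $(x,\rho,y)$ with $\sigma\subseteq\rho$, or
\item there are a transitive label $\tau\supseteq\sigma$ and a non-empty walk from $x$ to $y$ all of whose labels include $\tau$.
\end{itemize}
In particular, $(x,y)\in r^\G$ iff $r$ is in the label of an edge from $x$ to $y$, or some transitive $t\sqsubseteq^*_\R r$ is in all labels of a non-empty walk from $x$ to $y$. We call the latter a \emph{$t$-walk}.

Let $\B$ be a finite graph whose nodes are individuals and carry no concept names. A \emph{forest over $\B$} is obtained by attaching a tree to each individual and assigning concept names to all nodes. In these trees, a node $x$ is joined to each child $y$ by a single edge $(x,\rho,y)$.

Let $k=6\|E\|$. A \emph{pattern} is a tree with at most $k$ edges, with labels on its edges and concept names from $\Sigma$ on its nodes. We also read it as a concept built from concept names, $\sqcap$, and $\exists\rho.C$. There are finitely many patterns. By $\mn{pat}_\F(d)$ we denote the set of those that hold at $d$ in $\F$.

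If $P$ assigns a set of patterns to each individual of $\B$, then $\B[P]$ is the finite forest obtained by attaching at each $a$ all patterns in $P(a)$. We say that $(\B,P)$ \emph{forces} $q$ if $\B[P]\models q$. In this case $q$ holds in every frame that contains the edges of $\B$ and satisfies $P(a)$ at each $a$. For forests there is a converse.

\begin{lemma}\label{lem:small}
Let $(\A,q)$ be an example in $E$, and let $\G$ be a forest over a graph $\B$ on $\mn{ind}(\A)$. If $\G\models q$, then $(\B,\mn{pat}_\G)$ forces $q$.
\end{lemma}

\subsection{Characterization}

Let $n$ be $\|E\|$ plus the number of patterns. A \emph{tag} is a number in $\{1,\dots,n\}$. A \emph{port} is a pair $(\rho,c)$ of a counted label and a tag. Intuitively, it says that there is exactly one neighbor with tag $c$ along $\rho$. Without number restrictions there are no ports.

\begin{definition}
An \emph{$\R$-template} is a finite $\R$-frame $\J$ in which each element $d$ has a tag $\mn{tag}(d)$ and a set of ports, such that:
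\begin{itemize}
\item[(T1)] distinct ports of $d$ with the same tag have disjoint labels;
\item[(T2)] for each port $(\rho,c)$ of $d$, there is $(d,e)\in\rho^\J$ with $\mn{tag}(e)=c$;
\item[(T3)] if $(d,e)\in\sigma^\J$ with $\sigma$ counted, then there is $\rho\supseteq\sigma$ such that $(\rho,\mn{tag}(e))$ is a port of $d$ and, if $\Lc$ has inverse roles, $(\rho^-,\mn{tag}(d))$ is a port of $e$;
\item[(T4)] if $r$ is a counted $\Lc$-role, $(d,e),(d,e')\in r^\J$, and $\mn{tag}(e)=\mn{tag}(e')$, then $\mn{pat}_\J(e)=\mn{pat}_\J(e')$.
\end{itemize}
\end{definition}

A template need not obey the number restrictions that its ports describe. This matters because \DL{ALCIQ} lacks the finite model property.

Let $h$ be a homomorphism from an ABox $\A$ to $\J$; it need not fix individuals. The graph $\A^h$ on $\mn{ind}(\A)$ has an edge $(a,\rho,b)$ for each assertion $r(a,b)\in\A$ with $r$ a role name, where
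\begin{itemize}
\item $\rho=\up r$ if $r$ is not counted;
\item $(\rho,\mn{tag}(h(b)))$ is the port of $h(a)$ with $r\in\rho$ if $r$ is counted.
\end{itemize}
This port exists and is unique by (T3) and (T1). By (T3), for every counted edge $(a,\rho,b)$ of $\A^h$, including the reverse ones, $(\rho,\mn{tag}(h(b)))$ is a port of $h(a)$. We say that the edge \emph{occupies} this port. We call $h$ \emph{admissible} if distinct counted edges that start at the same individual occupy distinct ports.

\begin{definition}
An $\R$-template $\J$ is \emph{good} if the following hold.
\begin{itemize}
\item[(P)] For all $(\A,q)\in E^+$ and all admissible $h\colon\A\to\J$, the pair $(\A^h,\mn{pat}_\J\circ h)$ forces $q$.
\item[(N)] For all $(\A,q)\in E^-$, the identity is an admissible homomorphism from $\A$ to $\J$, every edge $(a,\rho,b)$ of $\A^{\mn{id}}$ satisfies $(a,b)\in\rho^\J$, and $(\A^{\mn{id}},\mn{pat}_\J)$ does not force $q$.
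\end{itemize}
\end{definition}

An \emph{$m$-RBox} is an $\Lc$-RBox over a set $\Gamma$ that consists of the role names in $\Sigma$ and at most $m$ further names, where all the further names are transitive.

\begin{theorem}\label{thm:char}
The following are equivalent:
\begin{enumerate}
\item $E$ has a fitting $\Lc$-ontology with at most $m$ helpers;
\item there is a good $\R$-template for some $m$-RBox $\R$.
\end{enumerate}
\end{theorem}

Point~1 puts no bound on the concept names, the other role names, or the numbers in number restrictions. The point of the theorem is that none of these appears in Point~2. Finiteness of the template is essential.

\begin{example}\label{ex:finite}
Let $\Lc=\DL{S}$. Take the negative example $(\{A(a)\},\exists x\,F(x))$ and the positive examples
\begin{gather*}
(\{A(b)\},\ \exists x\,r(b,x)\wedge A(x)),\qquad(\{r(c_1,c_2),r(c_2,c_3)\},\ r(c_1,c_3)),\\
(\{r(d,d)\},\ F(d)).
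\end{gather*}
The structure $(\mathbb N,<)$, with $A$ true everywhere and $F$ nowhere, satisfies the positive examples as rules. But no template is good. By (P), there is an infinite $r$-walk from $a$, and so $r$ must be transitive. By finiteness, the walk meets a loop, where $F$ holds. Then $\exists\emptyset.F$ holds at $a$, contrary to (N).
\end{example}

For ``$2\Rightarrow1$'' we use the following ontology $\Oc_\J$. If $\Lc$ has RIs, let $[\rho]$ be a fresh role name for each label $\rho$. Otherwise, let $[\{r\}]=r$ and let $[\emptyset]$ be fresh. The concept names $V_d$ for $d\in\Delta^\J$ and $N_c$ for tags $c$ are fresh as well. Put $N_c^\J=\{d\mid\mn{tag}(d)=c\}$. Then $\Oc_\J$ consists of:
\begin{itemize}
\item[(1)] $\R$ and, if $\Lc$ has RIs, $[\rho]\sqsubseteq r$ for all $r\in\rho$;
\item[(2)] CIs saying that the $V_d$ partition the domain and, for each $A$ in $\Sigma$ or among the $N_c$, that $V_d\sqsubseteq A$ if $d\in A^\J$ and $V_d\sqsubseteq\neg A$ otherwise;
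\item[(3)] $V_d\sqsubseteq\forall r.\bigsqcup\{V_e\mid(d,e)\in r^\J\}$ for all role names $r\in\Sigma$;
\item[(4)] $V_d\sqsubseteq\exists[\rho].V_e$ for all $(d,e)\in\rho^\J$ with $\rho$ not counted;
\item[(5)] $V_d\sqsubseteq\exists[\rho].N_c$ for all ports $(\rho,c)$ of $d$;
\item[(6)] $\top\sqsubseteq(\le1\ r.N_c)$ for all counted $\Lc$-roles $r$ over $\Gamma$ and all tags $c$.
\end{itemize}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Up to renaming, there are finitely many $m$-RBoxes $\R$. For each of them, we decide whether a good template exists.

Treat labels as role names and use concept names for tags and ports. Then (F1)--(F3) form an \DL{SHI}-RBox, and patterns are concepts. The \emph{profile} of an element consists of its tag, its ports, and the patterns true at it. For each possible profile, define by CIs a concept name that holds exactly at the elements with this profile. Further CIs express (T1), (T2), and that each element has exactly one tag. Call the resulting \DL{SHI}-ontology $\Oc^*$.

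Conditions (T3) and (T4) forbid finitely many CQs over labels and profiles. Given (T3), the graph $\A^h$, the admissibility of $h$, and whether $q$ is forced can all be computed from the profiles of the elements $h(a)$. Hence (P) also forbids finitely many CQs. Each is obtained from $\A$ by turning individuals into variables, replacing $r$ by $\up r$, and adding one profile per variable. Let $q^*$ be the union of all forbidden CQs, together with $\exists x\,Z(x)$ for a fresh $Z$, so that the union is not empty.

For (N), go through all assignments of profiles to the individuals of $E^-$ under which each $\A^{\mn{id}}$ is defined, the identity is admissible, and no negative query is forced. Each assignment gives an ABox $\A^*$ that lists the profiles, the concept assertions of $E^-$, and the edges of the graphs $\A^{\mn{id}}$.

A good $\R$-template exists iff $q^*$ fails in a finite model of $\Oc^*$ and one of the $\A^*$. Theorem~\ref{thm:dk} decides this. The number and size of all objects involved are bounded by a tower of exponentials of fixed height in $\|E\|+m$.
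\end{proof}

Combining Theorems~\ref{thm:undec} and~\ref{thm:bounded} gives the following.

\begin{corollary}
Let $\Lc\in\{\DL{SHI},\DL{SHIQ}\}$. There is no computable function $g$ such that every collection $E$ of CQ examples with a fitting $\Lc$-ontology has one with at most $g(\|E\|)$ helpers. In particular, the size of smallest fitting ontologies has no computable bound.
\end{corollary}

\section{Logics without Inverse Roles}\label{sec:noinv}

It remains to treat \DL{SH} and \DL{SHQ}, where helpers exist but walks only descend in the trees of a forest.

\begin{theorem}\label{thm:reuse}
Let $\Lc\in\{\DL{SH},\DL{SHQ}\}$. If a collection $E$ of UCQ examples has a fitting $\Lc$-ontology, then it has one with at most $(7\|E\|+1)\cdot2^{3\|E\|}$ helpers.
\end{theorem}

By Theorem~\ref{thm:char}, we may start from a good $\R$-template $\J$, with no bound on the size of $\R$. Two transitive role names of $\R$ are of the same \emph{kind} if they have the same subroles in $\Sigma$, have the same superroles in $\Sigma$, and lie on the same edges of the graphs $\A^{\mn{id}}$ with $(\A,q)\in E^-$. We regard a kind $K$ as a set of role names. There are at most $2^{3\|E\|}$ kinds.

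Merging all roles of a kind would create new walks and might violate a negative example. The positive examples, however, only need walks with at most $\ell=\|E\|+k=7\|E\|$ edges. We therefore replace $K$ by $\ell+1$ fresh transitive roles $t_{K,0},\dots,t_{K,\ell}$, which are used in rotation.

The rotation is controlled by an automaton that reads $\R$-labels. Its states for $K$ are the tuples $(i,T_0,\dots,T_\ell)$ with $i\in\mathbb Z_{\ell+1}$, all $T_j\subseteq K$, and $T_i=K$. The initial state is $(0,K,\dots,K)$. On reading $\rho$, it acts as follows.
\begin{itemize}
\item If $K\subseteq\rho$, it keeps its state and emits every $t_{K,j}$.
\item If $K\cap\rho=\emptyset$, it moves to the initial state and emits nothing.
\item Otherwise, we call the step \emph{mixed}. The automaton increments $i$, sets $T_i:=K$ for the new $i$, and sets $T_j:=T_j\cap\rho$ for all $j\ne i$. It then emits those $t_{K,j}$ with $j\ne i$ and $T_j\ne\emptyset$.
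\end{itemize}

\begin{lemma}\label{lem:aut}
Consider a run on $\rho_1,\dots,\rho_p$ that starts in any state.
\begin{enumerate}
\item If $p\le\ell$ and some $t\in K$ lies in all these labels, then there is a $j$ such that $t_{K,j}$ is emitted in every step.
\item If some $t_{K,j}$ is emitted in every step, then some $t\in K$ lies in all these labels.
\end{enumerate}
\end{lemma}

\begin{proof}
For Point~1, let $j$ be the first value of the counter $i$, so that initially $t\in T_j$. No label is disjoint from $K$, and at most $\ell$ steps are mixed. So no increment brings the counter back to $j$, and $t$ stays in $T_j$.

For Point~2, no step resets $T_j$, since such a step does not emit $t_{K,j}$. Take $t$ from $T_j$ after the last mixed step, or any $t\in K$ if no step is mixed.
\end{proof}

The appendix turns Lemma~\ref{lem:aut} into a proof of Theorem~\ref{thm:reuse}, by storing the states in concept names.

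\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:undec} covers \DL{SHI} and \DL{SHIQ}. If $\Lc$ lacks transitivity or RIs, then its ontologies have no helpers, and Theorem~\ref{thm:bounded} applies with $m=0$. For \DL{SH} and \DL{SHQ}, it applies with the bound from Theorem~\ref{thm:reuse}.
\end{proof}

\section{Nominals and the OWL Semantics}\label{sec:owl}

In this section, distinct individuals may denote the same element. We also consider \emph{nominals} $\{o\}$, which give sixteen further logics, from \DL{ALCO} to \DL{SHOIQ}. A fitting ontology must not mention the individuals of $E$, as it could otherwise recognize examples by name.

\begin{theorem}
Under these conventions, let $\Q\in\{\mathrm{CQ},\mathrm{UCQ}\}$. Then $(\Lc,\Q)$-ontology fitting is undecidable for every fragment $\Lc$ of first-order logic that contains \DL{SHI} or \DL{ALCO}. It is decidable for the fourteen standard DLs that do not contain \DL{SHI}.
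\end{theorem}

\begin{proof}
Use the collection from Section~\ref{sec:undec}. If a sentence fits it and mentions none of its individuals, then these individuals can be interpreted freely in any model. So all models are closed, and the instance is not derivable.

For a finitely refutable instance, the \DL{SHI}-ontology $\Oc$ still fits, because all its models are closed. To obtain an \DL{ALCO}-ontology, take the finite closed model $\I$ built there and a fresh nominal $\{o_d\}$ for each element $d$. State that these nominals partition the domain. For all symbols $A,r\in\Sigma$ and elements $d,e$, state whether $\{o_d\}$ is included in $A$ or in $\neg A$, and whether it is included in $\exists r.\{o_e\}$ or in its negation, as in $\I$. The $\Sigma$-reduct of every model is isomorphic to that of $\I$, so this ontology fits.

For decidability, observe that an ontology without nominals entails an example under the present semantics iff, under standard names, it entails every example obtained from it by identifying individuals. So replace each positive example by all its quotients, try every choice of one quotient per negative example, and apply Theorem~\ref{thm:main}.
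\end{proof}

This classifies all thirty-two logics. It also gives undecidability for \DL{SHIF}, \DL{SHOIN}, and \DL{SROIQ}, which underlie OWL Lite, OWL DL, and OWL~2 DL.

\section{Conclusion}

Among the sixteen standard DLs, fitting to CQ and UCQ examples is undecidable exactly when transitivity, role inclusions, and inverse roles come together. A bound on the number of helpers restores decidability, with no restriction on the other auxiliary symbols.

We have not determined the exact complexity of the twelve new decidable cases. We have also not treated nominals under standard names, or logics below \DL{SHIF} and \DL{SHIN} that have only functionality or unqualified counting. For the latter, our ontologies $\Oc_\J$ are not available, since they use qualified number restrictions.

\appendix

\section{Proofs for Section~\ref{sec:bounded}}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $g$ be a match of a CQ from $q$ in $\G$. For each role atom, choose a witnessing edge or a shortest witnessing $t$-walk. Such a walk repeats no node, except that its two ends may coincide. If it uses a tree edge in both directions, it therefore has the form $x,y,x$.

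Let $X$ be the least set that contains the individuals, the range of $g$, and all these middle nodes $y$, and that is closed under lowest common ancestors within each tree. Before closing, $X$ has at most $3\|E\|$ nodes that are not individuals. Afterwards it has at most $k$.

For $x\in X$ not an individual, let $x'$ be its nearest proper ancestor in $X$. Call the path from $x'$ to $x$ a \emph{segment}. If the segment is a single edge, let $\rho_x$ be its label. Otherwise, let $\rho_x$ be the union of the sets $\up t$ over all transitive $t$ that lie in every label of the segment. In both cases, $\rho_x$ is a label and $(x',x)\in\rho_x^\G$. The edges $(x',\rho_x,x)$ below an individual $a$, with the concept names from $\Sigma$ inherited from $\G$, thus form a pattern that holds at $a$.

By closure under lowest common ancestors, no node of $X$ branches off from the interior of a segment. So every chosen $t$-walk splits into edges of $\B$ and complete segments, traversed downwards or upwards. Each such segment can be replaced by its new edge or by the reverse of that edge, and the label of this replacement contains $t$. Witnessing edges join nodes of $X$ and are kept. Hence $g$ gives a match in $\B[\mn{pat}_\G]$.
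\end{proof}

\subsection*{Theorem~\ref{thm:char}, ``$2\Rightarrow1$''}

Let $\J$ be a good $\R$-template for an $m$-RBox $\R$. The fresh role names of $\Oc_\J$ are not transitive and have no proper subroles. So counted roles remain simple, and $\Oc_\J$ is an $\Lc$-ontology with at most $m$ helpers. Note that all counted roles over $\Gamma$ are $\Sigma$-roles.

\paragraph{Negative examples.}
Let $(\A,q)\in E^-$. We grow a forest $\U$ over $\A^{\mn{id}}$ in which each node $x$ lies over an element $d_x$ of $\J$, starting with $d_a=a$. A counted edge $(x,\rho,y)$ occupies the port $(\rho,\mn{tag}(d_y))$. Every node $x$ receives the following children:
\begin{itemize}
\item for each $(d_x,e)\in\rho^\J$ with $\rho$ not counted, a child over $e$, along an edge labeled $\rho$;
\item for each port $(\rho,c)$ of $d_x$ that no edge from $x$ occupies yet, a child over an element $e$ given by (T2), along an edge labeled $\rho$.
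\end{itemize}
In the second case, if $\Lc$ has inverse roles, the reverse edge occupies a port of $e$, by (T3) and (T1). Together with admissibility, this shows that the counted edges from $x$ correspond bijectively to the ports of $d_x$.

Let $x$ carry $V_{d_x}$ and the concept names of $d_x$, and interpret $[\rho]$ as $\rho^\U$. By construction and (N), the map $x\mapsto d_x$ is a homomorphism from $\U$ to $\J$. So $\U$ satisfies $\A$ and (1)--(5). A counted role holds only along single edges, so (T1) gives (6). If $\U\models q$, then $(\A^{\mn{id}},\mn{pat}_\U)$ forces $q$ by Lemma~\ref{lem:small}. As $\mn{pat}_\U(a)\subseteq\mn{pat}_\J(a)$, this contradicts (N).

\paragraph{Positive examples.}
Let $(\A,q)\in E^+$, and let $\I$ be a model of $\A$ and $\Oc_\J$. For $x\in\Delta^\I$, let $h(x)$ be the element $d$ with $x\in V_d^\I$. By (2) and (3), $h$ preserves all symbols in $\Sigma$. In particular, it is a homomorphism from $\A$ to $\J$.

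For each $x$ and each CI of the form (4) or (5) that applies to $x$, choose a witness $y$. Call $(x,\rho,y)$ a \emph{witness edge}, where $\rho$ is the label in that CI.

\smallskip\noindent\textbf{Claim.}
\emph{The map $h$ is admissible. Moreover, there is a map from $\A^h[\mn{pat}_\J\circ h]$ to $\I$ that fixes individuals and preserves concept names, such that each edge with label $\sigma$, or its reverse, either comes from an assertion $s(a,b)\in\A$ with $s$ not counted and $\sigma=\up s$, or is sent to a witness edge whose label includes $\sigma$.}

\smallskip
To prove this, let $r(a,b)\in\A$ with $r$ counted, and let $(\rho,c)$ be the port that its edge occupies. Both $b$ and the witness of $a$ for this port are $r$-successors of $a$ in $N_c$. They are equal by (6), so $(a,\rho,b)$ is a witness edge. Thus, along every counted edge of $\A^h$, the counted roles of its label hold in $\I$. By (6), two edges from $a$ that occupy the same port have the same target. So $h$ is admissible.

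Next we show by induction that every pattern in $\mn{pat}_\J(h(x))$ can be mapped as required, with its root sent to $x$. Concept names are handled by (2). Consider a conjunct $\exists\sigma.C$, with $(h(x),e)\in\sigma^\J$ and $C\in\mn{pat}_\J(e)$. If $\sigma$ is not counted, use (4). Otherwise, (T3) gives a port $(\rho,\mn{tag}(e))$ with $\sigma\subseteq\rho$. Let $y$ be its witness and $r\in\sigma$ a counted role. Then $h(y)$ and $e$ are $r$-successors of $h(x)$ in $\J$ with the same tag. By (T4), $C\in\mn{pat}_\J(h(y))$, and the induction hypothesis applies. This proves the claim.

All roles in the label of a witness edge hold in $\I$, and $\I\models\R$. So the map from the claim is a homomorphism, and (P) gives $\I\models q$.\qed

\subsection*{Theorem~\ref{thm:char}, ``$1\Rightarrow2$''}

Let $\Oc$ fit $E$ and have at most $m$ helpers. For each $(\A,q)\in E^-$, fix a model of $\A$ and $\Oc$ in which $q$ fails. We take these models to be disjoint and call them the \emph{countermodels}.

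Let $\Gamma$ consist of the role names in $\Sigma$ and the helpers. Let $\R$ contain the transitivity statements of $\Oc$ over $\Gamma$, and $r\sqsubseteq s$ for all distinct $\Lc$-roles $r,s$ over $\Gamma$ with $r\sqsubseteq^*_\Oc s$. This is an $m$-RBox. Every transitive role below a $\Sigma$-role is a role over $\Gamma$. In particular, a $\Sigma$-role is simple in $\R$ iff it is simple in $\Oc$.

We also use \emph{$\Oc$-labels}, which are defined from the RBox of $\Oc$ and all role names in $\Oc$ and $\Sigma$. The restriction $\rho|_\Gamma$ of an $\Oc$-label is an $\R$-label. The upward closure $\hat\sigma$ of an $\R$-label $\sigma$ under $\sqsubseteq^*_\Oc$ is an $\Oc$-label, and it is transitive if $\sigma$ is. So every $\Oc$-frame is an $\R$-frame when $\sigma$ is read as $\hat\sigma$. Patterns and tags always refer to $\R$.

\paragraph{Types.}
Let $\Xi$ consist of the subconcepts of $\Oc$ and the patterns. For an element $d$ of a countermodel, its \emph{type} $\mn{tp}(d)$ is the set of concepts true at $d$ among all $C$ and $\exists\rho.C$, for $C\in\Xi$ and $\rho$ an $\Oc$-label. The finitely many types form the domain of an $\Oc$-frame $\T$. A concept name holds at $\theta$ if it belongs to $\theta$. Put $(\theta,\theta')\in\rho^\T$ if, for all labels $\sigma\subseteq\rho$ and all $C\in\Xi$,
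\begin{itemize}
\item $C\in\theta'$ implies $\exists\sigma.C\in\theta$, and
\item if $\sigma$ is transitive, then $\exists\sigma.C\in\theta'$ implies $\exists\sigma.C\in\theta$.
\end{itemize}
If $\Lc$ has inverse roles, we require the same of $(\theta',\theta)$ and $\rho^-$.

Conditions (F1) and (F3) are clear. For (F2), let $\rho$ be transitive and $(\theta,\theta'),(\theta',\theta'')\in\rho^\T$. The second requirement passes directly to $(\theta,\theta'')$. For the first, $C\in\theta''$ gives $\exists\rho.C\in\theta'$, then $\exists\rho.C\in\theta$, and so $\exists\sigma.C\in\theta$.

The map $\mn{tp}$ is a homomorphism from each countermodel to $\T$. An induction on patterns gives
\begin{equation}\label{eq:pat}
\mn{pat}_\T(\theta)\subseteq\theta.\tag{$\dagger$}
\end{equation}

\paragraph{Arcs and mosaics.}
The \emph{arcs} of a countermodel $\I$ are defined as follows. If $\Lc$ has RIs, they are the triples $(d,\rho,e)$ where $\rho\neq\emptyset$ is the largest $\Oc$-label with $(d,e)\in\rho^\I$. Otherwise, they are the triples $(d,\{r\},e)$ with $\{r\}$ an $\Oc$-label and $(d,e)\in r^\I$. In both cases, a pair in $r^\I$ lies on exactly one arc whose label contains $r$.

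A \emph{mosaic} is a triple $(\theta,c,W)$ of a type, a tag, and a set $W$ of \emph{slots}. A slot is a triple $(\rho,c',\theta')$ of an $\Oc$-label with $\rho|_\Gamma$ counted, a tag, and a type. We require:
\begin{itemize}
\item[(M1)] distinct slots in $W$ with the same tag have disjoint labels;
\item[(M2)] there are an element $d$ of type $\theta$ and an injection that sends each $(\rho,c',\theta')\in W$ to an arc $(d,\rho,e)$ with $\mn{tp}(e)=\theta'$;
\item[(M3)] for each pattern $\exists\sigma.C\in\theta$ with $\sigma$ counted, there is $(\rho,c',\theta')\in W$ with $\sigma\subseteq\rho$ and $C\in\theta'$.
\end{itemize}

Mosaics can be built as follows. Start with an element $d$, any tag for it, and a set of arcs from $d$ whose labels are counted after restriction to $\Gamma$. Assume that these arcs have at most $\|E\|$ targets, and that distinct tags are prescribed for the targets. Add one witnessing arc for each pattern in (M3), and give unused, distinct tags to the new targets. There are enough tags by the choice of $n$. The arcs then yield the slots of a mosaic of type $\mn{tp}(d)$.

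For mosaics $x=(\theta,c,W)$ and $y=(\theta',c',W')$, call $(x,\rho,y)$ a \emph{link} if $(\rho,c',\theta')\in W$ and, if $\Lc$ has inverse roles, $(\rho^-,c,\theta)\in W'$. By (M2), a link satisfies $(\theta,\theta')\in\rho^\T$.

Every slot $(\rho,c',\theta')$ of $x$ belongs to a link. Indeed, take its arc $(d,\rho,e)$ and build a mosaic at $e$ with tag $c'$. If $\Lc$ has inverse roles, start from the arc $(e,\rho^-,d)$ and prescribe tag $c$ for its target.

\paragraph{The template.}
The elements of $\J$ are the mosaics. The mosaic $x=(\theta,c,W)$ has the concept names in $\theta$, the tag $c$, and a port $(\rho|_\Gamma,c')$ for each $(\rho,c',\theta')\in W$. By (M1), distinct slots give distinct ports. For an $\R$-label $\sigma$ and a mosaic $y$ of type $\theta'$, put $(x,y)\in\sigma^\J$ if
\begin{itemize}
\item $\sigma$ is not counted and $(\theta,\theta')\in\hat\sigma^\T$, or
\item $\sigma$ is counted and there is a link $(x,\rho,y)$ with $\sigma\subseteq\rho$.
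\end{itemize}
This is a finite $\R$-frame, and taking types is a homomorphism from $\J$ to $\T$.

The patterns true at $x$ are exactly those in $\theta$. One inclusion follows from~\eqref{eq:pat}. The other is by induction. For $\exists\sigma.C\in\theta$ with $\sigma$ counted, use (M3) and a link for that slot. If $\sigma$ is not counted, use any mosaic whose type is that of a witness in a countermodel.

Conditions (T1)--(T3) follow from (M1) and the properties of links. In the situation of (T4), both links belong to the same slot by (M1), so their targets have the same type. Thus $\J$ is a template.

\paragraph{Condition (N).}
Give distinct tags to the individuals in $E^-$. For $(\A,q)\in E^-$ and $a\in\mn{ind}(\A)$, build a mosaic at $a$ using these tags. Start from the arcs $(a,\rho,b)$ such that $r(a,b)\in\A$ for some counted $r\in\rho$. Identify $a$ with this mosaic.

These arcs are then links. So the identity is a homomorphism from $\A$ to $\J$, and each edge of $\A^{\mn{id}}$ is present both in $\J$ and in the countermodel. The identity is admissible because the tags are distinct. The countermodel satisfies $\mn{pat}_\J(a)$ at each $a$ but does not satisfy $q$. So $q$ is not forced.

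\paragraph{Condition (P).}
Let $(\A,q)\in E^+$ and let $h$ be admissible. We construct a model of $\A$ and $\Oc$.

First lift $\A^h$ to a graph $\B$ with $\Oc$-labels. If $r$ is not counted, the edge for $r(a,b)$ gets the upward closure of $r$ in $\Oc$, which contains no counted role. Otherwise, it gets the label of the link from $h(a)$ to $h(b)$ that contains $r$. Restricting all labels of $\B$ to $\Gamma$ gives back $\A^h$.

By admissibility, the counted edges from $a$ correspond injectively to slots of $h(a)$. By (M2), they thus correspond injectively to arcs from an element $d_a$ that has the type of $h(a)$. Declare these arcs \emph{taken} at $a$.

Now grow a forest $\G$ over $\B$, in which each node $x$ has an element $d_x$ and carries its concept names. For every arc $(d_x,\rho,e)$ that is not taken at $x$, add a child $y$ with $d_y=e$ and the edge $(x,\rho,y)$. If $\Lc$ has inverse roles, the arc $(e,\rho^-,d_x)$ is taken at $y$. This forest has two properties.
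\begin{itemize}
\item[(a)] The map $x\mapsto\mn{tp}(d_x)$ is a homomorphism from $\G$ to $\T$.
\item[(b)] Apart from the edges of $\B$ that are not counted, the edges from $x$ correspond bijectively to the arcs from $d_x$. The bijection preserves labels and the types of targets. Two of these edges with the same target have disjoint labels, by (M1).
\end{itemize}

We show by induction that $x\in C^\G$ iff $C\in\mn{tp}(d_x)$, for all subconcepts $C$ of $\Oc$. Concept names and Boolean operators are immediate. If $\exists r.C\in\mn{tp}(d_x)$, then (b) provides a witness, and the converse follows from (a). In a number restriction, $r$ is counted. It therefore holds only along single edges, and not along the edges excluded in (b). So $x$ and $d_x$ have equally many $r$-successors of each type.

Thus $\G$ is a model of $\A$ and $\Oc$, and so $\G\models q$. Restrict all labels to $\Gamma$. The result is a forest $\G'$ over $\A^h$. It interprets the $\Sigma$-roles as $\G$ does, because all transitive roles below them are roles over $\Gamma$. By Lemma~\ref{lem:small}, $(\A^h,\mn{pat}_{\G'})$ forces $q$. By (a) and~\eqref{eq:pat}, $\mn{pat}_{\G'}(a)\subseteq\mn{pat}_\J(h(a))$ for all $a$. This proves (P).\qed

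\section{Proofs for Section~\ref{sec:noinv}}

\begin{proof}[Proof of Theorem~\ref{thm:reuse}]
Run the automata for all kinds in parallel. For a state $z$ of the product and an $\R$-label $\rho$, let $\delta(z,\rho)$ be the next state. Let $\mn{out}(z,\rho)$ consist of $\rho\cap\Sigma$ and all emitted roles.

The RBox $\R'$ declares every $t_{K,j}$ transitive and contains the following RIs, for role names $r,s\in\Sigma$:
\begin{itemize}
\item $s\sqsubseteq r$, if $s\sqsubseteq^*_\R r$;
\item $s\sqsubseteq t_{K,j}$, if $s\sqsubseteq^*_\R t$ for the roles $t\in K$;
\item $t_{K,j}\sqsubseteq r$, if $t\sqsubseteq^*_\R r$ for the roles $t\in K$.
\end{itemize}
For $r\in\Sigma$, $t_{K,j}\sqsubseteq^*_{\R'}r$ implies $t\sqsubseteq^*_\R r$ for all $t\in K$. Hence the counted roles of $\R$ are simple in $\R'$.

Each $\mn{out}(z,\rho)$ is an $\R'$-label. Indeed, if $s\in\rho$ is below the roles in $K$, then $K\subseteq\rho$ and every $t_{K,j}$ is emitted. If some $t_{K,j}$ is emitted, then $\rho$ meets $K$, and so it contains the superroles of $K$ in $\Sigma$.

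Define $\Oc'$ like $\Oc_\J$, with (1) now formed from $\R'$ and its labels, and with (2), (3), and (6) unchanged. Add fresh concept names $Z_z$, one for each state $z$, that partition the domain. Replace (4) and (5) by
\begin{align*}
V_d\sqcap Z_z&\sqsubseteq\exists[\mn{out}(z,\rho)].(V_e\sqcap Z_{\delta(z,\rho)}),\tag{4$'$}\\
V_d\sqcap Z_z&\sqsubseteq\exists[\mn{out}(z,\rho)].(N_c\sqcap Z_{\delta(z,\rho)}),\tag{5$'$}
\end{align*}
for all $z$ and the same $d,e,\rho,c$ as before. Finally, for all $z$ and all role names $r\in\Sigma$, add
\begin{equation*}
Z_z\sqsubseteq\forall r.\textstyle\bigsqcup\{Z_{z'}\mid z'\text{ agrees with }z\text{ on every kind }K\subseteq\up r\},\tag{7}
\end{equation*}
where $\up r$ refers to $\R$. Only the roles $t_{K,j}$ can be helpers of $\Oc'$, which gives the stated bound. We show that $\Oc'$ fits $E$.

\emph{Negative examples.} Let $(\A,q)\in E^-$, and take the forest $\U$ from the proof of ``$2\Rightarrow1$'' in Theorem~\ref{thm:char}. Give the individuals the initial state, and propagate states down the trees by $\delta$. By the definition of kinds, no edge of $\A^{\mn{id}}$ causes a mixed step, so these edges preserve the initial state. Hence on every edge $(x,\rho,y)$, if $x$ has state $z$, then $y$ has state $\delta(z,\rho)$. Replace the label of this edge by $\mn{out}(z,\rho)$. Call the resulting $\R'$-forest $\U'$, and interpret each $Z_z$ as the set of nodes with state $z$.

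Let $r\in\Sigma$ and $(x,y)\in r^{\U'}$. This is witnessed by an edge whose old label contains $r$, or by a $t_{K,j}$-walk with $t_{K,j}\sqsubseteq^*_{\R'}r$. By Point~2 of Lemma~\ref{lem:aut}, such a walk is a $t$-walk in $\U$ for some $t\in K$. In both cases $(x,y)\in r^\U$, and all old labels involved contain $r$. The first fact gives (3) and $\U'\not\models q$. The second gives (7), since the automata for the kinds $K\subseteq\up r$ keep their state along these edges. Counted roles hold along the same edges as before, which gives (6). The ABox and the remaining axioms hold by construction.

\emph{Positive examples.} Let $(\A,q)\in E^+$, and let $\I$ be a model of $\A$ and $\Oc'$. Define $h$ as before. Define witness edges from (4$'$) and (5$'$), labeling them with the old label $\rho$. The proof of the Claim used only (2), (3), (6), the existence of witnesses, and the fact that the $\Sigma$-roles in the label of a witness edge hold in $\I$. So the Claim remains true.

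By (P), some CQ of $q$ has a match in $\A^h[\mn{pat}_\J\circ h]$. Compose it with the map from the Claim. Concept atoms are preserved, and so are role atoms that are witnessed by a single edge. Consider an atom with role $r$ that is witnessed by a shortest $t$-walk, and let $K$ be the kind of $t$. As there are no inverse roles, this walk has at most $\|E\|$ edges between individuals, followed by at most $k$ edges in a pattern. So it has at most $\ell$ edges. In $\I$, each of them has one of two forms.
\begin{itemize}
\item It is a witness edge with a label $\rho\ni t$. Then the state for $K$ changes as on reading $\rho$, and all emitted roles hold along the edge.
\item It is an assertion $s(a,b)$ with $t\in\up s$. Then $K\subseteq\up s$. The state for $K$ is unchanged by (7), and every $t_{K,j}$ holds by $\R'$, exactly as on reading $\up s$.
\end{itemize}
By Point~1 of Lemma~\ref{lem:aut}, a single role $t_{K,j}$ holds along all these edges. It is transitive and included in $r$, so the atom holds in $\I$. Hence $\I\models q$.
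\end{proof}

\end{document}
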